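# A Strongly Polynomial Algorithm and a Complexity Threshold for Weighted Quadratic Nash Games on Capacitated Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic Nash game of Towsley and Wynter, in which senders split their load among receivers with shared capacities and each receiver weights its senders arbitrarily. In general the game has no potential and is not monotone. We show that, on every bipartite network, an exact equilibrium with common capacity multipliers can be computed in strongly polynomial time, and that it is unique when the weights are positive. Both statements extend to Rosen's normalized equilibria when the prescribed multiplier ratios are at most $1+1/(24n^3)$, where $n$ is the number of nodes. For every fixed $\delta>0$, allowing ratios up to $1+n^{-3+\delta}$ makes the problem PPAD-complete on general bipartite networks with nonnegative weights and link-dependent intercepts. For every fixed rational ratio greater than one, it is PPAD-complete already in the original model on the complete bipartite network.

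## 1 Introduction

We consider selfish load sharing on a bipartite network. Senders divide their excess load among receivers, and the capacity of a receiver is a constraint shared by all of its senders. In the model of Towsley and Wynter [16], receiver $k$ pays $\beta_k-\sum_i a_{ik}x_{ik}$ per unit of flow, where the weight $a_{ik}$ says how heavily it counts the flow of sender $i$. Their $O(n\log n)$ algorithm concerns the complete network with all weights equal to one, and it seeks an equilibrium in which all senders have the same capacity multipliers. They point out that nothing forces these multipliers to agree. This leaves two questions: whether the weighted game can be solved efficiently at all, and whether equal multipliers are a convenience or the source of tractability.

The usual tools do not answer either question. With unit weights the game has a concave potential, as in Cominetti et al. [2], and the quadratic flow algorithm of Végh [17] maximizes it in strongly polynomial time. Cui et al. [3] recently extended that guarantee to separable convex quadratic programs with small integer constraint matrices. Rosen [14] proves uniqueness of normalized equilibria under a monotonicity condition. With general weights there need be no potential, and Rosen's condition can fail for every normalization, even with two senders and two receivers.

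Several algorithms do without a potential. Harks and Timmermans [10] compute exact equilibria on parallel links with player-specific affine costs in weakly polynomial time, and Harks [9] extends this to polymatroids. Hajiaghayi and Mahdavi [7] compute high-precision equilibria of network Cournot games with concave polynomial demands and convex costs of total production. In these models congestion depends on the unweighted total flow, and no constraint couples the players.

Klimm and Warode [12] prove PPAD-completeness for player-specific affine costs on general networks. The hardness results of [7] use demands of degree at least four together with general quadratic production costs. Our hard instances have routes of a single link and affine prices. Moreover, a Nash equilibrium of each of them can be found in strongly polynomial time. The difficulty lies entirely in the prescribed ratio of the multipliers.

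In this paper we answer both questions. Let $n$ be the number of nodes, $d$ the largest degree of a receiver, and $\rho$ the largest prescribed ratio between the multipliers of two senders.

- If $\rho\le 1+1/(24nd^2)$, the weighted equilibrium flows are unique and an exact equilibrium can be computed in strongly polynomial time (Theorems 1 and 2). This holds on every bipartite network, with arbitrary nonnegative weights and link-dependent intercepts. Taking $\rho=1$ gives a Nash equilibrium of every instance.
- In the same class, the problem is PPAD-complete for $\rho\le1+n^{-3+\delta}$, and uniqueness fails (Theorem 3). Since $d<n$, the exponent three is sharp for uniqueness, and also for computation unless PPAD is solvable in polynomial time.
- For each fixed rational $\rho>1$, the problem is PPAD-complete on the complete network with the payoffs of [16] and positive weights (Theorem 4).

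The running time we obtain is a polynomial of high degree; we do not claim a near-linear bound for the weighted game.

Our algorithm iterates a contraction on dual variables and learns one sign of the solution in each phase. Fixing one variable per phase goes back to Tardos [15]. Restarting from a linear system determined by the signs already known is used in [17, 3], and Hansen et al. [8] derive a strongly polynomial bound from a contraction for discounted games. The exchange argument in Lemma 1 is of a kind standard in separable and discrete convex optimization [11, 13]. Amplification along a chain, which we use for Theorem 3, also appears in [7], where it is driven by the curvature of demand.

Section 2 defines the model. Section 3 gives the contraction and proves uniqueness. Section 4 presents the algorithm, and Section 5 contains the two reductions.

## 2 Preliminaries

The network is a bipartite graph with senders $S$, receivers $R$ and links $E\subseteq S\times R$. It has $n$ nodes, none isolated, and $m$ links. Thus $n\le2m$ and $d\le m$. Sender $i$ has supply $A_i>0$ and receiver $k$ has capacity $C_k>0$. A link $e=(i,k)$ has an intercept $\beta_e$ and a weight $a_e\ge0$. All data are rational. The feasible flows form the polytope

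$$X=\Big\{x\ge0:\ \sum_k x_{ik}\le A_i\ \ (i\in S),\quad \sum_i x_{ik}\le C_k\ \ (k\in R)\Big\}.\tag{1}$$

A node is *saturated* when its constraint is tight. The *load* of receiver $k$ and the payoff of sender $i$ are

$$L_k(x)=\sum_i a_{ik}x_{ik},\qquad U_i(x)=\sum_k x_{ik}\big(\beta_{ik}-L_k(x)\big).\tag{2}$$

The model of [16] has $E=S\times R$ and $\beta_{ik}=\beta_k\ge0$.

A flow $x\in X$ is a Nash equilibrium if no sender gains by changing its own flows within $X$. Each $U_i$ is concave in the flows of $i$, so equilibria are described by the KKT conditions. In these, every sender has its own multiplier $\lambda_k^i$ for the capacity of $k$. Following Rosen [14], we fix a positive rational vector $r$ and call an equilibrium *$r$-normalized* if one can take $\lambda^i_k=r_i\lambda_k$.

Write $z^+=\max(z,0)$. Then $x\in X$ is $r$-normalized exactly when there are $\nu_i\ge0$ and $\lambda_k\ge0$, vanishing at unsaturated nodes, such that on every link $e=(i,k)$

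$$a_ex_e=Z_e^+,\qquad x_e=0\ \text{ if }Z_e<0,\qquad\text{where } Z_e=\beta_e-L_k-r_i\lambda_k-\nu_i.\tag{3}$$

Given $x$, such multipliers can be found by linear programming. We scale $r$ so that $\min_i r_i=1$ and put $\rho=\max_i r_i$. Common multipliers correspond to $\rho=1$.

To see that monotonicity can fail, take two senders and two receivers with $a_{11}=a_{22}=1$ and $a_{12}=a_{21}=14$. The Jacobian of the scaled marginal payoffs $r_i^{-1}\partial U_i/\partial x_{ik}$ has one block per receiver. Its symmetric part at $k$ is negative semidefinite only if $s+1/s\le14$, where $s=r_2a_{2k}/(r_1a_{1k})$. For every $r$, one of the two receivers has $s\ge14$ or $s\le1/14$.

Throughout, $\|\cdot\|$ is the maximum norm. We use the following observation twice. For any vector $\Delta$ indexed by the nodes and any $c\ge0$, there is a nonempty set $Q$ of nodes such that

$$\Delta_j\ge\max\Delta-(n-1)c\quad(j\in Q),\qquad \Delta_j-\Delta_{j'}>c\quad(j\in Q,\ j'\notin Q).\tag{4}$$

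Indeed, sort the entries downwards and cut at the first gap exceeding $c$, taking all nodes if there is none. A link *crosses* $Q$ if exactly one of its ends lies in $Q$.

## 3 Equilibrium solutions

The following is in force in this section and the next.

**Assumption 1** *We have $\rho\le1+\eta$, where $\eta=1/(24nd^2)$.*

Put $D=2d$ and $\kappa=1-1/(2D+2)$. The numbers $r_i$ of the neighbors of any receiver sum to at most $D$, and

$$\frac{D}{D+1}+2nD\eta\le\kappa.\tag{5}$$

Let $\alpha_e=a_e/r_i$. For $b\in\mathbb R^E$ and $q\in\mathbb R^R$, consider the transportation problem

$$\mathrm{QP}(b,q):\qquad \max_{x\in X}\ \sum_{e=(i,k)}\Big((b_e+q_k)x_e-\tfrac12\alpha_ex_e^2\Big).$$

Denote its multipliers by $\mu_i$ and $q_k-p_k$, and put $v=(\mu,p)$ and $z_e=b_e+p_k-\mu_i$. The KKT conditions for $x\in X$ are

$$\begin{gathered}\alpha_ex_e=z_e^+,\qquad x_e=0\ \text{ if }z_e<0,\\ \mu\ge0\ \text{ and }\ p\le q,\ \text{ with equality at unsaturated nodes.}\end{gathered}\tag{6}$$

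By convex duality, the set $V(b,q)$ of vectors $v$ satisfying (6) is the same for every optimal $x$. It is the set of minimizers, subject to $\mu\ge0$ and $p\le q$, of

$$\Phi_b(v)=\sum_e f_e(z_e)+\sum_iA_i\mu_i-\sum_kC_kp_k,\qquad f_e(z)=\sup_{x\ge0}\big(zx-\tfrac12\alpha_ex^2\big).$$

For fixed $x$, (6) consists of bounds on coordinates of $v$ and on differences of two coordinates. Hence $V(b,q)$ is a polyhedron closed under componentwise minimum. It is bounded below, since each receiver either has $p_k=q_k$, or has a link with positive flow and thus $p_k\ge-b_e$. Therefore $V(b,q)$ has a least element $v(b,q)$. One shortest-path computation obtains it from any optimal $x$.

**Lemma 1** *For all $b,b',q,q'$,*
$$\|v(b,q)-v(b',q')\|\le\|q-q'\|+(n-1)\|b-b'\|.$$

Proof. Call the two vectors $v$ and $v'$. By symmetry, it suffices to rule out that some entry of $\Delta=v'-v$ exceeds the bound. Suppose one does, and take $Q$ from (4) with $c=\|b-b'\|$. Then $\Delta_j>\|q-q'\|$ on $Q$. For small $\epsilon>0$, the vectors $v+\epsilon1_Q$ and $v'-\epsilon1_Q$ are therefore feasible in their respective dual problems.

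A crossing link has $z'_e>z_e$ if its receiver is in $Q$, and $z'_e<z_e$ if its sender is. In both cases the change moves $z_e$ and $z'_e$ towards each other by $\epsilon$. Other links are unaffected, and the changes in the linear terms cancel. By convexity of the $f_e$,

$$\Phi_b(v+\epsilon1_Q)+\Phi_{b'}(v'-\epsilon1_Q)\le\Phi_b(v)+\Phi_{b'}(v').$$

Hence $v'-\epsilon1_Q\in V(b',q')$, which contradicts the choice of $v'$ as the least element. ∎

We now connect these problems with the game. For $\ell\in\mathbb R^R$ put

$$b_e(\ell)=\beta_e/r_i+(1-1/r_i)\,\ell_k,$$

and note that $0\le1-1/r_i\le\eta$. The substitution $\mu_i=\nu_i/r_i$, $p_k=-L_k-\lambda_k$ turns (3) into (6). Thus

$$x\text{ is $r$-normalized}\iff x\text{ solves }\mathrm{QP}(b(L),-L)\text{ with }L=L(x).\tag{7}$$

A *state* is a pair $(q,\ell)\in\mathbb R^R\times\mathbb R^R$. Given a state, let $x$ solve $\mathrm{QP}(b(\ell),q)$, let $(\mu,p)=v(b(\ell),q)$, and let $L=L(x)$. Since $L_k=\sum_ir_iz_{ik}^+$, the vector $L$ does not depend on the choice of $x$. Define

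$$F(q,\ell)=\Big(\frac{Dp-L}{D+1},\ L\Big).\tag{8}$$

The *distance* between two states is $\|q-q'\|+n\eta\|\ell-\ell'\|$.

**Lemma 2** *If two states are at distance $\gamma$, then their vectors $v$ differ by at most $\gamma$, their vectors $L$ differ by at most $2D\gamma$, and their images under $F$ are at distance at most $\kappa\gamma$.*

Proof. Write $\Delta$ for differences between the two states. We have $\|\Delta b\|\le\eta\|\Delta\ell\|$, so Lemma 1 gives $\|\Delta v\|+\|\Delta b\|\le\gamma$. It follows that $\|\Delta z\|\le2\gamma$ and $\|\Delta L\|\le2D\gamma$.

Now regard

$$Dp_k-L_k=Dp_k-\sum_ir_i\big(p_k-(\mu_i-b_{ik})\big)^+$$

as a function of $p_k$ and of the numbers $\mu_i-b_{ik}$. It is nondecreasing in every argument, because $\sum_ir_i\le D$. Adding $\gamma$ to all arguments adds exactly $D\gamma$ to its value. Each argument changes by at most $\gamma$, so the value changes by at most $D\gamma$. The images are thus at distance at most $D\gamma/(D+1)+2nD\eta\gamma$, and (5) applies. ∎

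By Banach's theorem, $F$ has a unique fixed point $(q^*,\ell^*)$.

**Theorem 1** *Let Assumption 1 hold. The $r$-normalized equilibria are exactly the solutions of $\mathrm{QP}(b(\ell^*),q^*)$. In particular, the products $a_ex_e$ are the same in all of them, and the $r$-normalized equilibrium is unique if all weights are positive.*

Proof. Let $x$ solve $\mathrm{QP}(b(\ell^*),q^*)$, with least dual vector $(\mu,p)$. The fixed-point equation gives $\ell^*=L$ and $-L-p=(D+1)(q^*-p)$. Hence (6) remains true when $q^*$ is replaced by $-L$, and $x$ is $r$-normalized by (7).

Conversely, let $x$ be $r$-normalized. Put $L=L(x)$, $v=(\mu,p)=v(b(L),-L)$ and $q=(Dp-L)/(D+1)$. Then $p\le q\le-L$, with equality throughout at unsaturated receivers. So $(x,v)$ satisfies (6) for $\mathrm{QP}(b(L),q)$, and moreover $V(b(L),q)\subseteq V(b(L),-L)$. The vector $v$ is therefore also the least element of the smaller set. This means that $F(q,L)=(q,L)$, so $(q,L)=(q^*,\ell^*)$.

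Finally, $a_ex_e=r_iz_e^+$ is determined by the fixed point. ∎

## 4 A strongly polynomial dual algorithm

Iterating $F$ gives geometric convergence, but the number of steps needed to identify the exact solution could depend on the sizes of the data. We avoid this by restarting from a state whose error is comparable to the largest quantity of unknown sign.

*Notation.* For an arbitrary vector $u=(x,y,\mu,p)\in\mathbb R^E\times\mathbb R^E\times\mathbb R^S\times\mathbb R^R$, put $L_k(u)=\sum_ir_iy_{ik}$. With each link, sender and receiver we associate an affine function:

$$s_e(u)=b_e(L(u))+p_k-\mu_i,\qquad s_i(u)=\mu_i,\qquad s_k(u)=-p_k-L_k(u).$$

Each evaluation of $F$ produces such a vector, with $y_e=\alpha_ex_e$. Let $u^*$ be one produced at the fixed point. There, $y^*_e=s_e(u^*)^+$, and the values $s_i(u^*)$ and $s_k(u^*)$ are nonnegative and vanish at unsaturated nodes.

The algorithm maintains a set $J\subseteq E\cup S\cup R$ of *decided* indices. For $j\in J$, the value $s_j(u^*)$ is nonzero and its sign is known. Consequently $u^*$ satisfies the linear equations

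$$\begin{aligned}
y_e=\alpha_ex_e&=s_e(u)&&\text{for positive links }e\in J,\\
y_e=x_e&=0&&\text{for negative links }e\in J,\\
\textstyle\sum_kx_{ik}&=A_i&&\text{for senders }i\in J,\\
\textstyle\sum_ix_{ik}&=C_k&&\text{for receivers }k\in J.
\end{aligned}\tag{9}$$

A positive link necessarily has $\alpha_e>0$. Let $\hat u$ be any minimizer of

$$\sum_{j\notin J}s_j(u)^2+\sum_{e\in E\setminus J}y_e^2\qquad\text{subject to (9)}.\tag{10}$$

No inequalities are imposed, so $\hat u$ is found by solving a linear system. The *trial state* is $\big((D\hat p-L(\hat u))/(D+1),\ L(\hat u)\big)$.

**Lemma 3** *Let $\omega=\max_{j\notin J}|s_j(u^*)|$, with $\omega=0$ if every index is decided. The trial state is at distance at most $500m^3\omega$ from the fixed point.*

Proof. Write $\Delta$ for the value of a quantity at $\hat u$ minus its value at $u^*$. The sum (10) has at most $4m$ terms, each at most $\omega^2$ at $u^*$. Hence, with $\theta=3m\omega$,

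$$|\Delta s_j|\le\theta\quad(j\notin J),\qquad|\Delta y_e|\le\theta\quad(e\in E\setminus J).\tag{11}$$

Put $\xi=\|\Delta v\|$, $\zeta=\|\Delta L\|$ and $W=\xi+\eta\zeta$. By (9) and (11), $|\Delta y_e|\le2W+\theta$ on every link, so

$$\zeta\le D(2W+\theta).\tag{12}$$

All relations that we use among the differences are invariant under a change of sign, so we may assume $\max\Delta v=\xi$. Apply (4) to $\Delta v$ with $c=\theta+\eta\zeta$. We claim that $Q$ contains an undecided node.

Suppose not. A crossing link has $\Delta s_e>\theta$ if its receiver is in $Q$, and $\Delta s_e<-\theta$ if its sender is. By (11), every crossing link is decided. Subtracting the equations (9) of the senders in $Q$ from those of the receivers in $Q$ gives

$$\sum_{i\notin Q,\ k\in Q}\Delta x_{ik}-\sum_{i\in Q,\ k\notin Q}\Delta x_{ik}=0.$$

A negative link contributes zero to the left side. A positive link has $\Delta x_e=\Delta s_e/\alpha_e$ and makes a strictly positive contribution. Thus all crossing links are negative. All nodes of $Q$ are saturated at $u^*$, and its senders have $\mu^*_i>0$. For small $\epsilon>0$, the pair $(x^*,v^*-\epsilon1_Q)$ then still satisfies (6). This contradicts the choice of $v^*$ as the least element, and proves the claim.

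An undecided sender has $|\Delta\mu_i|\le\theta$. For an undecided receiver $k$, let $D_k\le D$ be the sum of the $r_i$ over its positive decided links. Substituting (9) into the definition of $s_k$ gives

$$(1+D_k)\Delta p_k=\sum_{(i,k)\text{ positive}}r_i\big(\Delta\mu_i-(1-1/r_i)\Delta L_k\big)-\sum_{(i,k)\notin J}r_i\Delta y_{ik}-\Delta s_k.$$

The first sum is at most $D_kW$ in absolute value. In both cases, the undecided node $j\in Q$ satisfies

$$|\Delta v_j|\le\frac{D}{D+1}W+(D+1)\theta.$$

By (4), $\xi\le\Delta v_j+(n-1)(\theta+\eta\zeta)$. Using (12), (5) and $nD\eta\le1$, we obtain

$$W\le\frac{D}{D+1}W+n\eta\zeta+(n+D)\theta\le\kappa W+(n+D+1)\theta.$$

Therefore $W\le(2D+2)(n+D+1)\theta\le90m^3\omega$. The distance from the trial state to the fixed point is at most

$$\xi+\frac{\zeta}{D+1}+n\eta\zeta\le5W+2\theta\le500m^3\omega.\qquad∎$$

**Algorithm 1.**

1. *Initialization.* Set $J=\emptyset$ and $\tau=(2D+2)\lceil\log_2(6000m^4)\rceil$.

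2. *Loop.*

   (a) Solve (10) and form the trial state.

   (b) Apply $F$ to it $\tau$ times, obtaining a state $(q,\ell)$.

   (c) Evaluate $F(q,\ell)$ and let $u$ be the vector produced. If $F(q,\ell)=(q,\ell)$, go to step 3.

   (d) Choose $j\notin J$ maximizing $|s_j(u)|$. Add $j$ to $J$ with the sign of $s_j(u)$, and return to (a).

3. *Termination.* Output the flow $x$ of $u$.

To evaluate $F$ we use Végh's theorem [17]: a minimum-cost flow problem on $m$ arcs with separable convex quadratic costs can be solved exactly in $O(m^4\log m)$ arithmetic operations, with all intermediate numbers of polynomial length. The problem $\mathrm{QP}(b,q)$ is of this form, with $O(m)$ arcs.

**Theorem 2** *Let Assumption 1 hold. Algorithm 1 computes an exact $r$-normalized equilibrium in strongly polynomial time. It solves $O(dm\log m)$ transportation problems and uses $O(dm^5\log^2m)$ arithmetic operations.*

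Proof. Consider a pass through the loop, and assume that the signs recorded so far are correct. By Lemmas 2 and 3, the state $(q,\ell)$ is at distance

$$\gamma\le500m^3\kappa^\tau\omega\le\frac{\omega}{12m}$$

from the fixed point. If $\omega=0$, the algorithm stops in (c). Otherwise Lemma 2 gives, for every index $j$,

$$|s_j(u)-s_j(u^*)|\le(2D+1)\gamma\le5m\gamma<\omega/2.$$

The index chosen in (d) then has $|s_j(u)|>\omega/2$, so $s_j(u^*)$ is nonzero and has the recorded sign. Hence there are at most $m+n+1$ passes, and the output is an equilibrium by Theorem 1. Each pass solves $\tau+1$ transportation problems and one linear system of size $O(m)$. This gives the operation count.

It remains to bound the lengths of the numbers. The trial state is computed from the input and the recorded signs alone, by Gaussian elimination, so it has polynomial length [4].

Now consider one evaluation of $F$. Fix, in each complementarity condition of (6), an alternative that holds for the computed pair $(x,v)$. The pairs obeying these alternatives form a polyhedron containing no line. Its matrix has entries $0$, $\pm1$ and $\pm\alpha_e$, and its right-hand sides are taken from $b,q,A,C$. The sum of the coordinates of $v$ attains its minimum on this polyhedron at a vertex, and the $v$-part of that vertex is $v(b,q)$.

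By Cramer's rule, the new state is therefore the image of the old one under an affine map whose encoding length is bounded by a fixed polynomial in the input length. A composition of $\tau+1$ such maps has polynomial length as well. Thus every call to Végh's algorithm receives an input of polynomial length. ∎

## 5 Hardness for unequal multipliers

We now drop Assumption 1. The $r$-normalized equilibria are the fixed points of the map that adds $(\beta_e-L_k(x)-a_ex_e)/r_i$ to each $x_e$ and projects the result onto $X$. Finding an exact fixed point of an affine map followed by Euclidean projection onto a rational polytope is in PPAD [5, 6]. So only hardness has to be shown.

Both reductions use $r_i\in\{1,\rho\}$. We call $r_i$ the *type* of sender $i$ and write $\sigma=\rho-1$. We start from the following form of the standard symmetrization of a bimatrix game.

**Lemma 4** *Given $M\in\{1,2,3\}^{g\times g}$, it is PPAD-hard to find $t\ge0$ such that*

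$$(Mt)_j\ge1-\frac1{50g}\ \text{ for all }j,\qquad(Mt)_j\le1+\frac1{50g}\ \text{ whenever }t_j>0.\tag{13}$$

Proof. Chen, Teng and Valiant [1] show that it is PPAD-hard to find a $(1/g_0)$-approximate Nash equilibrium of a $g_0\times g_0$ bimatrix game with payoffs in $\{0,1\}$. Add one to all payoffs, obtaining matrices $Y_1$ and $Y_2$. Put $g=2g_0$, $\epsilon=1/(50g)$ and

$$Y=\begin{bmatrix}0&Y_1\\Y_2^{\mathsf T}&0\end{bmatrix},\qquad M_{jl}=3-Y_{jl}.$$

A solution of (13) has $\sum_jt_j\ge1/6$. Normalize it to a probability vector. Against this vector, every strategy in its support is within $12\epsilon<1/4$ of a best response for the payoff matrix $Y$.

Each half of the vector has mass at least $1/4$. Otherwise the strategies of the heavier half would earn less than $1/2$, and those of the lighter half more than $3/4$. Normalizing the halves separately gives a $48\epsilon$-approximate equilibrium of the bimatrix game. ∎

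In what follows $B=M-I$. Its entries are integers between $0$ and $3$.

**Theorem 3** *Fix $\delta>0$. On bipartite networks with nonnegative weights and link-dependent intercepts, computing an $r$-normalized equilibrium is PPAD-complete even if there are only two types and $\rho\le1+n^{-3+\delta}$. Some instances in this class have $r$-normalized equilibria with different loads.*

Proof. We may assume $\delta<3$. Fix an integer $c\ge6/\delta$ and set

$$H=(13g^2)^c,\qquad h=3gH,\qquad K=5h+2,\qquad\sigma=\frac1{H^3-h-1}.$$

*Construction.* A link is either a *wire*, of weight $0$, or a *tap*, of weight $2Kn$. There are receivers $o_0,\dots,o_g$, called *roots*. For each $j=1,\dots,g$ we add the following.

- There are $h$ *input* senders. For each $l\ge1$, $HB_{jl}$ of them are wired to $o_l$, and the rest are wired to $o_0$. There are also $h$ *reference* senders wired to $o_0$. All these wires have intercept $2$.
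- There is a path of wires $o_j,i_1,k_1,i'_1,k'_1,i_2,\dots,i_H,k_H,i'_H,k'_H$. Its first wire has intercept $2$. The wires at the senders $i'_s$ have intercept $3K$, and the remaining ones have intercept $K+2$.
- Every input sender has a tap to every $k_s$, and every reference sender has a tap to every $k'_s$. These taps have intercept $K+4$.
- There are $H$ *output* senders. Each has a wire to $k'_H$ with intercept $K+2$, and a tap to $o_j$ with intercept $2+1/H$.

The senders $i'_s$ have type $\rho$, and all others have type $1$. The wires form a forest rooted at the $o_l$. Each root has capacity $n+1$. The supply or capacity of any other node is the number of nodes in its subtree.

We have $n\le13g^2H=H^{1+1/c}$. Hence $n^{3-\delta}\le H^{3-3/c}\le H^3/2\le1/\sigma$, as required.

*Saturation.* Consider any solution of (3). A tap carries at most $(K+4)/(2Kn)<1/n$, so the taps at a node carry less than one in total. It follows that the roots are unsaturated. It also follows that any other node with a positive multiplier, being saturated, has positive flow on the wire to its parent, and so has $Z_e=0$ there. Since $Z_e\le0$ on every wire, we obtain:

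(∗) If $e$ joins sender $i$ to its parent $k$ and $\beta_e-L_k-r_i\lambda_k>0$, then $\nu_i=\beta_e-L_k-r_i\lambda_k$.

Let $t_l$ be the load of $o_l$, so that $t_0=0$. For $j\ge1$ we have $t_j\le H(2+1/H-t_j)^+$, which gives $t_j<2$. By (∗), every sender wired to $o_l$ has $\nu=2-t_l$.

*The path.* Fix $j\ge1$. Define the *level* of a receiver on its path to be $\pi=L+\lambda-K$. A tap into it from a sender wired to $o_l$ has $Z_e=2+t_l-\pi$. The loads of $k_s$ and $k'_s$ are thus nonincreasing functions $\Lambda$ and $\Lambda'$ of their respective levels. For $\pi\le2$,

$$\Lambda(\pi)=h(2-\pi)+H(Bt)_j,\qquad\Lambda'(\pi)=h(2-\pi).$$

If $\pi\ge-1$, the load is at most $5h$. Then $\lambda=K+\pi-L>0$, and the wire to the parent has $Z_e=0$.

Put $w=(Bt)_j/H^2$ and $\pi_s=t_j-sw$. Since $(Bt)_j\le6g\le H$, all of $\pi_0,\dots,\pi_H$ lie in $[-1,2)$. We show by induction that $k_s$ has level $\pi_{s-1}$ and $k'_s$ has level $\pi_s$.

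By (∗) and the induction hypothesis, sender $i_s$ has $\nu=2-\pi_{s-1}$. If $k_s$ has level $\pi$, the wire $(i_s,k_s)$ has $Z_e=\pi_{s-1}-\pi\le0$. Hence $\pi\ge-1$, so $Z_e=0$ and $\pi=\pi_{s-1}$.

Next, $L+\rho\lambda=\rho(K+\pi)-\sigma L$, which is less than $3K$ at $k_s$. So (∗) determines the multiplier of $i'_s$. If $k'_s$ has level $\pi$, the wire $(i'_s,k'_s)$ then has

$$Z_e=\big(\rho\pi_{s-1}-\sigma\Lambda(\pi_{s-1})\big)-\big(\rho\pi-\sigma\Lambda'(\pi)\big).$$

This is strictly decreasing in $\pi$. At $\pi=\pi_s$ it equals $(\rho+\sigma h)w-\sigma H(Bt)_j$, which is zero because $\rho+\sigma h=\sigma H^3$. Now $Z_e\le0$ gives $\pi\ge\pi_s\ge-1$. Hence $Z_e=0$ and $\pi=\pi_s$, completing the induction.

*Decoding.* By (∗), each output sender has $\nu=2-\pi_H=2-t_j+(Bt)_j/H$. Its tap therefore has $Z_e=(1-(Bt)_j)/H$. Summing over the $H$ taps gives

$$t_j=\big(1-(Bt)_j\big)^+.\tag{14}$$

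Thus $(Mt)_j\ge1$, with equality when $t_j>0$, and (13) holds.

Conversely, any solution of (14) yields an equilibrium. Take the multipliers found above, put flow $Z_e^+/a_e$ on the taps, and choose the wire flows from the leaves upwards so as to saturate every node except the roots. These flows are positive by the choice of supplies and capacities. For $g=2$, $M_{11}=M_{22}=1$ and $M_{12}=M_{21}=2$, both $(1,0)$ and $(0,1)$ solve (14). This proves the last statement. ∎

The model of [16] has neither missing links nor link-dependent intercepts. Giving a link a huge weight removes its flow, but by (3) it does not remove its contribution to the load. The next reduction makes these unwanted contributions negligible by adding many passive senders.

**Theorem 4** *Fix any rational $\rho>1$. Computing an $r$-normalized equilibrium with $r\in\{1,\rho\}^S$ is PPAD-complete even if $E=S\times R$, $\beta_{ik}=\beta_k>0$, and all weights are positive.*

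Proof. Let $\epsilon=\epsilon_0/g^3$, where $\epsilon_0>0$ is a sufficiently small rational constant, and let $N=\lceil(5g^2+1/\sigma)/\epsilon\rceil$. All constants hidden in $O(\cdot)$ are absolute. Put $G_l=\sum_jM_{jl}$.

*Construction.* There are $g$ *low* receivers with intercept $40N$ and $g$ *high* receivers with intercept $54N$. There are also a *low sink* with intercept $34N$ and a *high sink* with intercept $45N$. The senders are as follows.

- Two *crowds*, of types $1$ and $\rho$, each consist of $N$ senders with supply $1$.
- An *upper crowd* consists of $N$ senders of type $\rho$ with supply $1$. Each has weight $1$ at the high sink.
- For every pair $(j,l)$ there are two *bridges*. One has type $1$ and strength $c=M_{jl}$, and the other has type $\rho$ and strength $c=M_{jl}+I_{jl}$. A bridge has supply $40c$, and weight $1/(2c)$ at low receiver $j$ and at high receiver $l$.
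- For every $l$ there is a *feeder* of type $\rho$, with supply $55G_l$ and weight $1/G_l$ at high receiver $l$.
- Let $\Gamma$ be one plus the total supply of the bridges and feeders. Every low or high receiver has a *guard* of type $\rho$ and supply $\Gamma$. The guard has weight $1/\Gamma$ at that receiver and at the corresponding sink.

All other links have weight $54Nm/\epsilon$, so by (3) they carry at most $\epsilon$ in total. Low receiver $j$ has capacity $\Gamma+30\sum_lM_{jl}+14$, and high receiver $l$ has capacity $\Gamma+75G_l+25$. The capacity of each sink exceeds the total supply.

*Prices.* Consider any solution of (3), and define the prices

$$\phi_k=\beta_k-L_k-\lambda_k,\qquad\psi_k=\phi_k-\sigma\lambda_k.$$

Then $a_{ik}x_{ik}$ equals $(\phi_k-\nu_i)^+$ for type $1$ and $(\psi_k-\nu_i)^+$ for type $\rho$.

The first two crowds are unsaturated, so they have $\nu=0$. If $\phi_k>0$, then $N\phi_k\le L_k\le\beta_k$, and so $\phi_k\le54$ always. The at most $5g^2$ senders outside the three crowds therefore contribute $O(\epsilon N)$ to each load. If $\psi_k\ge0$, then also $\lambda_k\le54/\sigma$, and the identity $\beta_k=\phi_k+\lambda_k+L_k$ becomes

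$$\frac{\beta_k}{N}=\phi_k+\psi_k+\frac1N\sum_{i\text{ in the upper crowd}}(\psi_k-\nu_i)^++O(\epsilon).$$

This applies in particular when $\lambda_k=0$. In that case $\psi_k=\phi_k>0$, since either $L_k=0$ or some link into $k$ carries flow.

At the high sink each term of the sum is a flow of at most $1$, so the price there is at least $22-O(\epsilon)$. The members of the upper crowd are consequently saturated, and each sends $1-O(\epsilon)$ to that sink. Its price is thus $22+O(\epsilon)$, and their multipliers are $21+O(\epsilon)$. Hence

$$\beta_k/N=\phi_k+\psi_k+(\psi_k-21)^++O(\epsilon)\qquad\text{whenever }\psi_k\ge0.\tag{15}$$

By (15), the low sink has price $17+O(\epsilon)$. A low or high receiver with $\lambda_k=0$ has price $20+O(\epsilon)$ or $25+O(\epsilon)$ respectively, which exceeds the price of its sink by $3+O(\epsilon)$.

*Guards.* Let $k$ be a low or high receiver, and let $\phi^0$ be the price of its sink. The supply bound of its guard gives $\nu\ge\max(\psi_k,\phi^0)-1>0$, so the guard is saturated. If $\psi_k\le\phi^0-1$, the guard sends nothing to $k$. Then $k$ receives less than $\Gamma$, so $\lambda_k=0$ and $\psi_k=\phi^0+3+O(\epsilon)$, a contradiction. Thus $\psi_k>\phi^0-1$. We also note for later use that, if $\psi_k\ge\phi^0+1$, the guard sends nothing to the sink and at least $\Gamma-\epsilon$ to $k$.

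Put $t_j=(\phi-\psi)/2$ at low receiver $j$ and $t'_l=(\phi-\psi)/3$ at high receiver $l$. These numbers are nonnegative, and positive only at saturated receivers. At a low receiver, (15) and $\psi\le\phi$ give $\psi<21$. At a high receiver, $\psi\ge21-O(\epsilon)$. So (15) yields, up to $O(\epsilon)$,

$$(\phi,\psi)=(20+t_j,\ 20-t_j)\ \text{ at low }j,\qquad(\phi,\psi)=(25+2t'_l,\ 25-t'_l)\ \text{ at high }l.\tag{16}$$

The bound $\psi_k>\phi^0-1$ gives $t_j,t'_l\le4+O(\epsilon)$.

*Flows.* Suppose a bridge sees price $P$ at its high receiver and $P'$ at its low receiver. By (16), $P+P'>36$ and $|P-P'|<14$. The bridge is therefore saturated and uses both links. Up to $O(\epsilon)$, it sends $c(20+P-P')$ to the high receiver and $c(20-P+P')$ to the low one. The two bridges of the pair $(j,l)$ together send

$$25(2M_{jl}+I_{jl})+B_{jl}t'_l+I_{jl}t_j\qquad\text{and}\qquad15(2M_{jl}+I_{jl})-B_{jl}t'_l-I_{jl}t_j$$

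to high receiver $l$ and low receiver $j$ respectively, again up to $O(\epsilon)$. Feeder $l$ is unsaturated because prices are at most $54$, so it sends $G_l(25-t'_l)+O(g\epsilon)$ to its receiver.

Let $\chi_j,\chi'_l\ge0$ be the amounts by which the flows of the guards into their receivers fall short of $\Gamma$. Summing the flows and using $\sum_jB_{jl}=G_l-1$, we find that inflow minus capacity equals

$$\begin{aligned}1-t_j-(Bt')_j-\chi_j+O(g\epsilon)&\qquad\text{at low }j,\\ t_l-t'_l-\chi'_l+O(g\epsilon)&\qquad\text{at high }l.\end{aligned}\tag{17}$$

*Decoding.* Both quantities in (17) are nonpositive. The first vanishes if $t_j>0$, and the second if $t'_l>0$. Hence $t_j\le1+O(g\epsilon)$ and $t'_l\le t_l+O(g\epsilon)$. By (16), every low or high receiver then has $\psi_k\ge\phi^0+1$, so all $\chi_j$ and $\chi'_l$ are at most $\epsilon$.

The second line of (17) now gives $\|t-t'\|=O(g\epsilon)$. The first gives $(Mt)_j\ge1-O(g^2\epsilon)$ for all $j$, and $(Mt)_j\le1+O(g^2\epsilon)$ when $t_j>0$. For small enough $\epsilon_0$ this is (13). The instance has size polynomial in $g$, which completes the reduction. ∎
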